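\documentclass[times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,geometry,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\x}{\bm x}
\newcommand{\bb}{\bm\beta}
\newcommand{\De}{\bm\Delta}
\newcommand{\Ie}{I^{\mathrm{eff}}_{\mathcal A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}
\title{Noisy Manual Labels in High-Dimensional Penalized Logistic Regression: Efficient Oracle Estimation and the Sharp Threshold for Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several experts label each training example, their disagreement carries information about the class probabilities. For a fixed number of features, Wu and Liang proved an oracle property for penalized logistic regression (PLR) fitted to the votes of $m$ experts with overdispersion parameter $\alpha_0$. Its efficiency relative to the truth labels is $m(1+\alpha_0)/(m+\alpha_0)$. They left the high-dimensional case open. We prove an oracle property that allows exponentially many features and coefficients of order $\sqrt{\log(nd)/n}$, where $d$ is the dimension. Our estimator does not know $\alpha_0$, attains the information bound, and has strictly smaller variance than theirs for every $m\ge3$. For independent features we also determine the sample size needed for exact variable selection, including its leading constant, for arbitrary profiles of coefficient magnitudes. Above this size, one LASSO fit followed by score thresholding succeeds. Below it, every method fails with probability tending to one. Noisy manual labels therefore identify the true model at sample sizes where truth labels cannot, and the gain can exceed the previous ceiling $1+\alpha_0$ by an arbitrarily large factor.
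\end{abstract}

\begin{keyword}
High-dimensional data \sep Logistic regression \sep Noisy manual labels \sep Oracle property \sep Sharp threshold \sep Variable selection
\end{keyword}
\end{frontmatter}

\section{Introduction}
Most work on label noise aims to limit the damage that it does to a classifier \cite{FV}. Noise caused by the difficulty of the task is different. If experts vote according to the posterior class probabilities, their votes say more about those probabilities than one correct label does. Ahfock and McLachlan \cite{AM} quantified this for logistic regression, and Cheng et al.\ \cite{CAD} studied what is lost when the votes are merged into one label.

Wu and Liang \cite{WL} brought this idea to variable selection. Let $\x_i\in\mathbb R^d$ be the $i$-th feature vector, and let $S_i$ be the number of positive votes that it receives from $m$ experts. Up to scaling, their PLR estimator minimizes
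\begin{equation}\label{loss}
L(\bb)+\sum_{j=1}^d\lambda_j|\beta_j|,\qquad
L(\bb)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{\x_i^\top\bb}\big)-\frac{S_i}{m}\,\x_i^\top\bb\Big],
\end{equation}
with the adaptive LASSO weights $\lambda_j$ of \cite{Zou}. Their main theorem says that, for fixed $d$, this estimator selects the true variables and is asymptotically normal. Its covariance is the one for truth labels divided by
\begin{equation}\label{kappa}
\kappa=\frac{m(1+\alpha_0)}{m+\alpha_0}<1+\alpha_0 ,
\end{equation}
where $\alpha_0$ is the overdispersion parameter of the votes.

Three questions remain. The first, posed in \cite{WL}, is what happens when $d\gg n$. The second is whether $\kappa$ is the best possible gain. The third is whether manual labels improve the selection itself. The fixed-dimensional theory cannot tell, because there both kinds of labels select the true model with probability tending to one.

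This paper answers the three questions through two contributions.
\begin{enumerate}
\item We construct an estimator for general sub-Gaussian features with the following properties (Theorems \ref{th1} and \ref{th2}).
\begin{itemize}
\item Its \textbf{variable selection} is consistent when the number $s$ of true variables satisfies $s^2=o(n)$ and $s\log d=o(n)$, for coefficients as small as a constant times $\sqrt{\log(nd)/n}$.
\item Its \textbf{asymptotic distribution} has the efficient covariance, although $\alpha_0$ is unknown.
\item Its \textbf{relative efficiency} is at least $\kappa$, and exceeds $\kappa$ in every direction when $m\ge3$.
\end{itemize}
\item For independent and identically distributed (i.i.d.) standardized features and $s\log d=o(n)$, we prove that exact selection has a sharp threshold (Theorem \ref{th3}) at
\begin{equation}\label{nstar}
n^*=\frac2J\max_{1\le k\le s}\frac{\big(\sqrt{\log d}+\sqrt{\log k}\,\big)^2}{\beta_{(k)}^2}.
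\end{equation}
Here $\beta_{(1)}\le\dots\le\beta_{(s)}$ are the magnitudes of the non-zero coefficients, and $J$ is the average Fisher information of one vote count about the log-odds. A polynomial-time algorithm attains the threshold without knowing $s$, $\alpha_0$ or the magnitudes. The case $m=1$ is ordinary sparse logistic regression, where the result also appears to be new.
\end{enumerate}

Section \ref{sec2} fixes the model and reviews earlier work. Section \ref{sec3} gives the oracle property and the relative efficiency. Section \ref{sec4} gives the selection algorithm and the threshold, and Section \ref{sec5} concludes. All proofs are in the appendices.

\section{Preliminaries and Literature Reviews}\label{sec2}
\subsection{Penalized Logistic Regression}
Write $\sigma(t)=1/(1+e^{-t})$ and $w(t)=\sigma(t)\sigma(-t)$. The truth label $y$ satisfies $\Pr(y=1\mid\x)=\sigma(t^*)$, where $t^*=\x^\top\bb^*$. Let $t_i^*=\x_i^\top\bb^*$, $\A=\supp\bb^*$ and $s=|\A|$. The Fisher information of one truth label about $\bb^*_\A$ is
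\[
I_\A=\E\big[w(t^*)\,\x_\A\x_\A^\top\big].
\]
The design matrix is $\bm X$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

\subsubsection{Oracle Property}
An estimator has the oracle property if it selects $\A$ with probability tending to one and estimates $\bb^*_\A$ as accurately as if $\A$ were known. For fixed $d$, the limiting covariance of the adaptive LASSO is $I_\A^{-1}$ with truth labels \cite{Zou} and $(\kappa I_\A)^{-1}$ with manual labels \cite[Theorem 1]{WL}.

For high-dimensional generalized linear models, Fan and Lv \cite{FL} proved an oracle property when $s=o(n^{1/3})$. Zhang \cite{Zhang} showed, for least squares, that repeated reweighting of the LASSO handles coefficients of order $\sqrt{\log d/n}$, and Fan et al.\ \cite{FLSZ} treated general convex losses. We use this reweighting scheme. Recent results include Bayesian selection consistency when $n\beta_{(1)}^2/\log d$ exceeds a large constant \cite{LL}, and error bounds for $\ell_1$-penalized beta regression \cite{RS}.

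\subsubsection{Thresholds for Variable Selection}
A boundary of the form $\sqrt{2\log d}+\sqrt{2\log s}$ is known for the Gaussian sequence model \cite{BNST}, and for linear regression with signals of comparable size \cite{GJWY,JJ}. Ndaoud and Tsybakov \cite{NT} introduced a sample-splitting selector for linear regression that is optimal up to constants. Roy et al.\ \cite{RTZ} obtained the exact constant in that model for unequal coefficients when $s=O(\log d)$. Scarlett and Cevher \cite{SC} obtained exact constants for linear and one-bit measurements in certain regimes, using exhaustive search. For logistic regression with equal non-zero coefficients, Mazumdar and Sangwan \cite{MS} gave upper and lower bounds that determine the order of the sample size. Formula \eqref{nstar} gives the constant for a nonlinear model, with unequal coefficients and with $s$ up to $o(n/\log d)$.

\subsection{Manual Labeling}
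We use the Dirichlet-Multinomial model of \cite{AM,WL}. Given $\x$, the group of experts draws a probability from $\mathrm{Beta}(\alpha_0\sigma(t^*),\alpha_0\sigma(-t^*))$, and the $m$ experts vote independently with that probability. Put $p=\sigma(t)$, $q=1-p$, $\alpha=e^\tau$ and $\tau^*=\log\alpha_0$. Then $\Pr(S=k\mid\x)=f(k;t^*,\tau^*)$, where
\begin{equation}\label{pmf}
f(k;t,\tau)=\binom mk\frac{\prod_{j<k}(\alpha p+j)\prod_{j<m-k}(\alpha q+j)}{\prod_{j<m}(\alpha+j)},\qquad 0\le k\le m,
\end{equation}
and the index $j$ starts at $0$. For $m=1$ this is the law of the truth label, whatever $\tau$ is, and we then take $\tau^*=0$.

Let $\ell=\log f$, $\psi=\partial_t\ell$ and $\chi=\partial_\tau\ell$. In particular,
\begin{equation}\label{psi}
\psi(k;t,\tau)=\alpha pq\Big[\sum_{j<k}\frac1{\alpha p+j}-\sum_{j<m-k}\frac1{\alpha q+j}\Big].
\end{equation}
A subscript $t$ on $\E$, $\Pr$, $\Var$ or $\Cov$ refers to $S\sim f(\cdot\,;t,\tau^*)$. Scores written without arguments are evaluated at $S$ and the true parameters. Define
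\[
\iota(t)=\E_t\psi^2,\qquad J=\E\,\iota(t^*),\qquad J_1=\E\,w(t^*).
\]
Thus $J_1$ is the value of $J$ for truth labels. For $m\ge2$, the information about $\bb^*_\A$ when $\alpha_0$ is unknown is
\begin{equation}\label{eff}
\Ie=\E[\psi^2\x_\A\x_\A^\top]-\frac{\E[\psi\chi\,\x_\A]\,\E[\psi\chi\,\x_\A]^\top}{\E\chi^2}.
\end{equation}
The loss \eqref{loss} is a quasi-likelihood for this model, with a score that is linear in $S$. It is classical that such methods can be less efficient than the likelihood \cite{Kle,Firth}. Theorem \ref{th2} quantifies the loss for manual labels.

\section{Variable Selection and Relative Efficiency in High Dimensions}\label{sec3}
We use the convex loss \eqref{loss} to select the variables, and then take one Newton step on the likelihood \eqref{pmf}, as in Le Cam's one-step method \cite[Section 5.7]{vdV}. The starting value for $\tau$ is the moment estimator
\begin{equation}\label{tau}
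\hat\tau(\bb)=\sigma^{-1}\Bigg(\frac{\sum_iS_i(m-S_i)}{m(m-1)\sum_iw(\x_i^\top\bb)}\Bigg).
\end{equation}
Algorithm \ref{alg1} gives the details. In both algorithms of this paper, a quantity that is undefined is set to zero.

\begin{algorithm}[ht]
\caption{Reweighted PLR with an efficient refit}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} data $(\x_i,S_i)_{i\le n}$; tuning parameters $\lambda$ and $\gamma$.
\STATE \textbf{Selection:} Set $B_0=\emptyset$. For $\nu=1,\dots,\lceil\log n\rceil$:
\STATE \quad 1. Compute $\bb^{(\nu)}\in\arg\min_{\bb}\{L(\bb)+\lambda\sum_{j\notin B_{\nu-1}}|\beta_j|\}$.
\STATE \quad 2. Set $B_\nu=\{j:|\beta^{(\nu)}_j|>\gamma\lambda\}$.
\STATE Let $\hat\A$ be the last of these sets.
\STATE \textbf{Refit:}
\STATE \quad 3. Compute $\bb^o=\arg\min\{L(\bb):\supp\bb\subseteq\hat\A\}$ and $\tau^o=\hat\tau(\bb^o)$.
\STATE \quad 4. From $(\bb^o_{\hat\A},\tau^o)$, take one Newton step for $\sum_i\ell(S_i;\x_{i\hat\A}^\top\bb_{\hat\A},\tau)$ in $(\bb_{\hat\A},\tau)$.
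\STATE \textbf{Output:} the updated coefficients $\hat\bb$, equal to zero outside $\hat\A$.
\end{algorithmic}
\end{algorithm}

\subsection{Variable Selection and Asymptotic Normality}
The pairs $(\x_i,S_i)$ are i.i.d. The numbers $m$ and $\alpha_0\in(0,\infty)$ are fixed, while $d$, $s$, $\bb^*$ and the law of $\x$ may change with $n$. We make two assumptions.
\begin{itemize}
\item (A1) There are positive constants $K,c_0,R$ such that $\|\bb^*\|\le R$ and, for every unit vector $\bm v$,
\[
\E\exp\{(\bm v^\top\x)^2/K^2\}\le2,\qquad \E(\bm v^\top\x)^2\ge c_0 .
\]
\item (A2) $s\ge1$, $d\ge2$ and $s\log d=o(n)$.
\end{itemize}
Correlated features and an intercept are allowed, and there is no irrepresentable condition. Constants below depend only on $K,c_0,R,m,\alpha_0$ and, in Section \ref{sec4}, on $\varepsilon$. The next theorem is proved in \ref{appA}.

\begin{thm}[Efficient Oracle Property]\label{th1}
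Let $m\ge2$, and assume (A1), (A2) and $s^2=o(n)$. There is a constant $C_0$ such that, if
\[
\gamma\ge C_0,\qquad \lambda\ge C_0\sqrt{\log(nd)/n},\qquad s\lambda^2\to0,\qquad \min_{j\in\A}|\beta_j^*|\ge3\gamma\lambda,
\]
then the output of Algorithm \ref{alg1} satisfies:
\begin{enumerate}
\item[(1)] \textbf{Consistency in variable selection}: $\Pr(\supp\hat\bb=\A)\to1$.
\item[(2)] \textbf{Efficient asymptotic normality}: for every sequence of unit vectors $\bm v\in\mathbb R^s$,
\[
\frac{\sqrt n\,\bm v^\top(\hat\bb_\A-\bb^*_\A)}{\{\bm v^\top(\Ie)^{-1}\bm v\}^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{thm}

The choice $\lambda=C_0\sqrt{\log(nd)/n}$ always satisfies $s\lambda^2\to0$ here. When $\bb^*_\A$ and the law of $\x_\A$ are fixed, the convolution theorem \cite[Theorem 8.8]{vdV} shows that no regular estimator has a smaller limiting covariance, even if $\A$ is known.

\begin{rem}
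The tail condition in (A1) is stronger than the moment conditions of \cite{WL}, but it is needed only because the dimension grows. Suppose that $d$, $\bb^*$ and the law of $\x$ are fixed, that the hypotheses of \cite[Theorem 1]{WL} hold, and that $\E\|\x\|^3<\infty$. Then the refit applied to their selected set satisfies (2). Indeed, $(\bb^o,\tau^o)$ is then $\sqrt n$-consistent, and Step 3 of our proof applies with the law of large numbers in place of the concentration bounds.
\end{rem}

\subsection{Asymptotic Relative Efficiency}
For a contrast $\bm v\ne\bm0$, the efficiency of $\hat\bb$ relative to the oracle estimator with truth labels is
\[
\mathrm{ARE}(\bm v)=\frac{\bm v^\top I_\A^{-1}\bm v}{\bm v^\top(\Ie)^{-1}\bm v}.
\]
For the estimator of \cite{WL}, the corresponding ratio equals $\kappa$. We also define
\[
\mathrm{ARE}_{\rm sel}=\frac J{J_1},\qquad \bar\kappa=\sum_{j=0}^{m-1}\frac{\alpha_0}{\alpha_0+j}.
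\]
Theorem \ref{th3} will show that $\mathrm{ARE}_{\rm sel}$ is the ratio of the sample sizes that truth labels and manual labels need for exact selection. The next theorem is proved in \ref{appB}.

\begin{thm}[Asymptotic Relative Efficiency]\label{th2}
Let $m\ge2$ and $s\ge1$, and assume (A1).
\begin{enumerate}
\item[(1)] $\kappa I_\A\preceq\Ie\preceq\bar\kappa I_\A$, and both $\mathrm{ARE}(\bm v)$ and $\mathrm{ARE}_{\rm sel}$ lie in $[\kappa,\bar\kappa]$. If $m\ge3$, then $\kappa$ can be replaced by $\kappa+c$ for a constant $c>0$.
\item[(2)] If $\x_\A$ is centered Gaussian, then $\mathrm{ARE}(\bm v)=\mathrm{ARE}_{\rm sel}$ for every $\bm v$ orthogonal to $\bb^*_\A$.
\item[(3)] Fix $\alpha_0$ and the law of $t^*$. Then $\mathrm{ARE}_{\rm sel}$ increases with $m$, and
\[
\lim_{m\to\infty}\mathrm{ARE}_{\rm sel}>\alpha_0-1+\frac1{2J_1}\ge1+\alpha_0 .
\]
\end{enumerate}
\end{thm}

\subsection{Discussions}
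\begin{enumerate}
\item \textbf{The earlier efficiency is a lower bound.} The value $\kappa$ measures the part of the score that is linear in $S$. With three or more experts, the nonlinear part adds information even after the cost of estimating $\alpha_0$.
\item \textbf{The ceiling $1+\alpha_0$ comes from the loss function.} The number $2J_1$ is the probability that one vote differs from a conditionally independent truth label. If this rate is $10\%$ and $\alpha_0=1$, then $\kappa<2$ for all $m$, whereas $\mathrm{ARE}_{\rm sel}$ eventually exceeds $10$. The limit is unbounded as the rate tends to zero.
\item \textbf{The extra gain has a price.} Since $\bar\kappa\le1+\alpha_0\log(1+m/\alpha_0)$, large gains require many experts. They also rely on the full model \eqref{pmf}, while the gain $\kappa$ uses only its first two moments.
\end{enumerate}

\section{Score-Thresholding Algorithm and the Sharp Threshold}\label{sec4}
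Theorem \ref{th1} leaves the constant in the minimal signal unspecified. To compare manual and truth labels for selection we need this constant, and we find it under one more assumption.
\begin{itemize}
\item (A3) The coordinates of $\x$ are i.i.d.\ with mean $0$ and variance $1$, $d\to\infty$, and $s\le d/2$.
\end{itemize}

\subsection{Score Thresholding with Manual Labels}
Algorithm \ref{alg2} fits a pilot on a small part of the sample. It tests each variable on the remaining part, after deleting that variable from the pilot. This scheme follows Ndaoud and Tsybakov \cite{NT}; see also \cite{RTZ}. We replace their least-squares residual with the score \eqref{psi}.

\begin{algorithm}[ht]
\caption{Score thresholding with manual labels}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} data $(\x_i,S_i)_{i\le n}$; a fraction $\delta\in(0,1)$. Set $n_1=\lceil\delta n\rceil$ and $n_2=n-n_1$.
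\STATE \quad 1. Using only the first $n_1$ observations, compute
\[
\bb'\in\arg\min_{\bb}\big\{L(\bb)+4\sqrt{\log d/n_1}\,\|\bb\|_1\big\},\qquad\tau'=\hat\tau(\bb').
\]
\STATE \quad 2. Compute $\hat J=n_2^{-1}\sum_{i>n_1}\psi(S_i;\x_i^\top\bb',\tau')^2$ and, for $1\le j\le d$,
\[
T_j=\sum_{i>n_1}x_{ij}\,\psi(S_i;\x_i^\top\bb'-x_{ij}\beta'_j,\tau').
\]
\STATE \textbf{Output:} $\hat\A=\{j:|T_j|>(1+\delta)(2n_2\hat J\log d)^{1/2}\}$.
\end{algorithmic}
\end{algorithm}

The cost is one LASSO fit and $O(ndm)$ further operations. Step 2 consists of sums over observations. Given the pilot, it is therefore insensitive to how the data are divided among machines, in the sense of \cite{WL}.

\subsection{Optimality of the Algorithm}
Let $\mathcal O$ be the set of all vectors obtained by permuting the coordinates of $\bb^*$. Under (A3), the value $n^*$ in \eqref{nstar} is the same throughout $\mathcal O$. The next theorem is proved in \ref{appC}.

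\begin{thm}[Sharp Threshold]\label{th3}
Let $m\ge1$, assume (A1)--(A3), and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] \textbf{Achievability.} If $n\ge(1+\varepsilon)n^*$, then Algorithm \ref{alg2} with $\delta=\varepsilon/10$ satisfies $\Pr(\hat\A=\A)\to1$. If also $m\ge2$ and $s^2=o(n)$, then the refit of Algorithm \ref{alg1} on this set satisfies conclusion (2) of Theorem \ref{th1}.
\item[(2)] \textbf{Impossibility.} If $n\le(1-\varepsilon)n^*$, then every selector $\tilde\A$ satisfies
\[
\frac1{|\mathcal O|}\sum_{\bb\in\mathcal O}{\Pr}_{\bb}\big(\tilde\A=\supp\bb\big)\to0 .
\]
The selector may be randomized, and may know $\mathcal O$, $\alpha_0$ and the law of $\x$.
\end{enumerate}
\end{thm}

Let $n_1^*=\mathrm{ARE}_{\rm sel}\cdot n^*$ be the threshold for truth labels. For $m\ge2$ and small $\varepsilon$, Theorem \ref{th2} shows that the range
\[
(1+\varepsilon)n^*\le n\le(1-\varepsilon)n_1^*
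\]
is non-empty. In this range Algorithm \ref{alg2} recovers $\A$ from the manual labels, while every method based on the truth labels fails with probability tending to one.

\begin{rem}
The threshold $n^*$ is of order $\log d/\beta_{(1)}^2$. When $n$ is of this order, (A2) says that $s\beta_{(1)}^2\to0$. Since $s\beta_{(1)}^2\le R^2$ always holds, (A2) excludes only the boundary regime in which $s\beta_{(1)}^2$ stays away from zero.
\end{rem}

\begin{rem}
Section 3.3 of \cite{WL} suggests simulating votes from a model fitted to the truth labels. Any such procedure is a randomized selector for $m=1$, so part (2) shows that it cannot lower $n_1^*$. The gain requires real experts.
\end{rem}

\section{Conclusion and Future Work}\label{sec5}
The oracle property of PLR with manual labels extends to ultra-high dimensions, and its variance can be reduced to the information bound. For i.i.d.\ features, manual labels divide the sample size needed for exact selection by exactly $J/J_1$. All of these results are asymptotic, and we have not studied finite-sample performance. We leave open the exact threshold for correlated features, the boundary regime $n\asymp s\log d$, and the case in which $m$ and $\alpha_0$ grow with $n$.

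\appendix
\section{Proof of Theorem 1}\label{appA}
The letters $c,C$ denote positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one. We use the standard concentration, covering and Gaussian comparison inequalities in \cite{Ver}.

\subsection{Two Lemmas}
Put $\psi^\perp=\psi-(\kappa/m)(S-mp)$, $h(t,t',\tau')=\E_t\psi(S;t',\tau')$ and $g=\partial_th$.

\begin{lem}\label{lem1}
\begin{enumerate}
\item[(a)] The partial derivatives of $\ell$ in $(t,\tau)$ of orders $1$, $2$ and $3$ are bounded on $\mathbb R^2$.
\item[(b)] The function $g$ is bounded and Lipschitz, and $g(t,t,\tau^*)=\iota(t)$. If $|\tau'-\tau^*|\le1$, then $g(t,t',\tau')\ge c\,w(t)w(t')$.
\item[(c)] Under $\Pr_t$, both $\psi^\perp$ and $\chi$ are centered and uncorrelated with $S$, and
\[
\iota(t)=\kappa w(t)+\E_t(\psi^\perp)^2\le\bar\kappa w(t).
\]
\item[(d)] Under $\Pr_t$, the covariance matrix of $(\psi,\chi)$ is positive definite if $m\ge2$, and that of $(\psi^\perp,\chi)$ is positive definite if $m\ge3$. Both matrices are continuous in $t$.
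\end{enumerate}
\end{lem}

\begin{proof}
(a) Up to a constant, $\ell$ is a signed sum of $2m$ terms $\log(e^u+j)$, where $u$ is $\tau$ or $\tau+\log\sigma(\pm t)$. The first three derivatives of $u\mapsto\log(e^u+j)$ and of $\log\sigma$ are bounded.

(b) Since $\partial_tf=f\psi$,
\[
g(t,t',\tau')=\sum_kf(k;t,\tau^*)\,\psi(k;t,\tau^*)\,\psi(k;t',\tau').
\]
With (a), this gives the first sentence. Differentiating $\E_tS=mp$ gives $\Cov_t(\psi,S)=mw(t)$. By \eqref{psi},
\[
\psi(k+1;t,\tau)-\psi(k;t,\tau)=\alpha w(t)\Big[\frac1{\alpha p+k}+\frac1{\alpha q+m-1-k}\Big]\ge\frac{\alpha w(t)}{\alpha+m}.
\]
Hence $\psi(k;t,\tau^*)$ and $\psi(k;t',\tau')-c\,w(t')k$ are both nondecreasing in $k$. Their covariance is nonnegative, so $g\ge c\,w(t')\,mw(t)$.

(c) We have $\Var_tS=m^2w(t)/\kappa$ and $\Cov_t(\psi,S)=mw(t)$. So $(\kappa/m)(S-mp)$ is the projection of $\psi$ on $S-mp$, and its variance is $\kappa w(t)$. The mean of $S$ does not depend on $\tau$, so $\Cov_t(\chi,S)=0$.

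For the upper bound, generate the votes by the urn scheme of \cite{BM}. With probability $\alpha_0/(\alpha_0+j)$, vote $j+1$ is a fresh Bernoulli$(p)$ draw. Otherwise it copies a uniformly chosen earlier vote. After $k$ positive votes among the first $j$, the next is positive with probability $(\alpha_0p+k)/(\alpha_0+j)$, so the total has law \eqref{pmf}. The score in $t$ of the complete record of this scheme is the sum of (vote $-\,p$) over the fresh draws. Its variance is $\bar\kappa w(t)$. The score $\psi$ is its conditional expectation given $S$, and so has no larger variance.

(d) Let $a=\alpha_0p$, $b=\alpha_0q$, $P(k)=\sum_{j<k}(a+j)^{-1}$ and $Q(k)=\sum_{j<m-k}(b+j)^{-1}$. Then $\psi=\alpha_0w(t)(P-Q)$, and $\chi-aP-bQ$ is constant in $k$. Modulo constants, $\psi,\chi$ therefore span the same space as $P,Q$.

Suppose that $u_0k+u_1P(k)+u_2Q(k)$ is constant on $\{0,\dots,m\}$. Taking differences shows that the polynomial
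\[
u_0(a+k)(b+m-1-k)+u_1(b+m-1-k)-u_2(a+k)
\]
vanishes at $k=0,\dots,m-1$. If $m\ge3$, or if $m=2$ and $u_0=0$, it vanishes identically. Evaluation at $-a$ and at $b+m-1$ gives $u_1=u_2=0$, and then $u_0=0$. Every value of $S$ has positive probability, so both claims follow. Continuity is clear.
\end{proof}

Define
\[
D(\bm b,\De)=\De^\top\{\nabla L(\bm b+\De)-\nabla L(\bm b)\}\ge0 .
\]
Part (b) of the next lemma is a form of restricted strong convexity \cite{NRWY}.

\begin{lem}\label{lem2}
Assume (A1). There are positive constants $M,c_1,c_2$ with the following properties.
\begin{enumerate}
\item[(a)] $\E[\mathbf 1\{|t^*|\le M\}\min\{(\bm v^\top\x)^2,1\}]\ge2c_1$ for all unit $\bm v$. In particular, $\Pr(|t^*|\le M)\ge2c_1$ and $J\ge J_1\ge c$.
\item[(b)] Under (A2), w.h.p.\ the bound $D(\bm b,\De)\ge c_2\min(\|\De\|^2,\|\De\|)$ holds for all $\bm b$ with $\max_i|\x_i^\top(\bm b-\bb^*)|\le1$ and all $\De$ with $\|\De\|_1\le5\sqrt s\|\De\|$. Also, $\max_j|n^{-1}\sum_ix_{ij}^2-\E x_j^2|=o_P(1)$.
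\item[(c)] If $s^2=o(n)$, then w.h.p.\ $n^{-1}\sum_i(\bm v^\top\x_{i\A})^4\le C$ for all unit $\bm v\in\mathbb R^s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The Paley--Zygmund inequality gives $\Pr\{(\bm v^\top\x)^2\ge c_0/2\}\ge c$. Choose $M$ with $\Pr(|t^*|>M)\le c/2$. The inequality $J\ge J_1$ follows from Lemma \ref{lem1}(c) and $\kappa\ge1$.

(b) Let
\[
V(\bm v)=\frac1n\sum_i\mathbf 1\{|t_i^*|\le M\}\min\{(\bm v^\top\x_i)^2,1\}.
\]
The map $z\mapsto\min(z^2,1)$ is $2$-Lipschitz and vanishes at $0$. With independent random signs $\epsilon_i$, symmetrization and contraction give
\[
\E\sup_{\|\bm v\|_1\le5\sqrt s}|V(\bm v)-\E V(\bm v)|\le C\sqrt s\;\E\Big\|\frac1n\sum_i\epsilon_i\x_i\Big\|_\infty\le C\sqrt{\frac{s\log d}n}\to0.
\]
So w.h.p.\ $V(\bm v)\ge c_1$ for all unit $\bm v$ with $\|\bm v\|_1\le5\sqrt s$. For $|u|\le M+1$, $r>0$ and $z\in\mathbb R$,
\[
rz\{\sigma(u+rz)-\sigma(u)\}\ge w(M+2)\min(r^2z^2,r|z|)\ge w(M+2)\min(r^2,r)\min(z^2,1).
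\]
Apply this with $u=\x_i^\top\bm b$, $r=\|\De\|$ and $z=\x_i^\top\De/r$ to the terms of $D$ with $|t_i^*|\le M$. The other terms are nonnegative, so $c_2=c_1w(M+2)$ works. The last claim is Bernstein's inequality with a union bound.

(c) Fix a unit $\bm v$. Let $z=\bm v^\top\x_\A$, $Y=z^4\mathbf 1\{z^2\le\sqrt n\}$ and $\theta=1/(2K^2)$. From $e^y\le1+ye^y$ and $Y/\sqrt n\le z^2$ we get
\[
\E e^{\theta Y/\sqrt n}\le1+\theta n^{-1/2}\E[z^4e^{\theta z^2}]\le e^{C/\sqrt n}.
\]
Hence $\Pr(\sum_iY_i>C'n)\le e^{-\sqrt n}$ for a large constant $C'$. Also $\Pr(\max_iz_i^2>\sqrt n)\le2ne^{-\sqrt n/K^2}$. As $s=o(\sqrt n)$, we may take a union bound over a $1/2$-net of the unit sphere with at most $5^s$ points. The map $\bm v\mapsto\{n^{-1}\sum_i(\bm v^\top\x_{i\A})^4\}^{1/4}$ is a seminorm, so its supremum on the sphere is at most twice its maximum on the net.
\end{proof}

We also record the accuracy of \eqref{tau} for $m\ge2$. For a possibly data-dependent $\bb$, let $\rho(\bb)^2=n^{-1}\sum_i\{\sigma(\x_i^\top\bb)-\sigma(t_i^*)\}^2$. The moments of the beta distribution give
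\[
\E_t[S(m-S)]=m(m-1)w(t)\sigma(\tau^*).
\]
Moreover $|w(t)-w(t')|\le|\sigma(t)-\sigma(t')|$ and $J_1\ge c$. Chebyshev's inequality therefore yields
\begin{equation}\label{taurate}
\hat\tau(\bb)-\tau^*=O_P\big(n^{-1/2}+\rho(\bb)\big)\qquad\text{whenever }\rho(\bb)=o_P(1).
\end{equation}

\subsection{Proof}
\textbf{Step 1: the fit on the true support.} In this proof, $\bb^o$ denotes the minimizer of $L$ over vectors supported on $\A$. Let $e_i=S_i/m-\sigma(t_i^*)$ and $\bm a=n^{-1}\bm X_\A^\top\bm e=-\nabla_\A L(\bb^*)$. Then $\E\|\bm a\|^2\le Cs/n$. For $\De$ supported on $\A$, Lemma \ref{lem2}(b) gives
\[
\De^\top\nabla L(\bb^*+\De)\ge\|\De\|\big\{c_2\min(\|\De\|,1)-\|\bm a\|\big\}.
\]
So w.h.p.\ $\bb^o$ exists, and $\De^o=\bb^o_\A-\bb^*_\A$ satisfies $\|\De^o\|\le\|\bm a\|/c_2=O_P(\sqrt{s/n})$.

Let $\bm W=\operatorname{diag}(w(t_i^*))$ and $\bm H=n^{-1}\bm X_\A^\top\bm W\bm X_\A$. Letting $\De\to\bm0$ in Lemma \ref{lem2}(b) gives $\bm H\succeq c_2\bm I$. In particular $\bm X_\A$ has full column rank, and $\bb^o$ is unique. Write
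\[
\sigma(\x_i^\top\bb^o)=\sigma(t_i^*)+w(t_i^*)\,\x_{i\A}^\top\De^o+r_i,\qquad|r_i|\le(\x_{i\A}^\top\De^o)^2.
\]
By Lemma \ref{lem2}(c) and $s^2=o(n)$,
\[
\max_i|\x_{i\A}^\top\De^o|\le Cn^{1/4}\|\De^o\|=o_P(1),\qquad\|\bm r\|\le C\sqrt n\,\|\De^o\|^2=o_P(1).
\]
The equation $\nabla_\A L(\bb^o)=\bm0$ gives
\[
\De^o=(n\bm H)^{-1}\bm X_\A^\top(\bm e-\bm r),\qquad
\nabla L(\bb^o)=-\frac1n\bm X^\top\big\{\bm I-\bm W\bm X_\A(n\bm H)^{-1}\bm X_\A^\top\big\}(\bm e-\bm r).
\]
By Lemma \ref{lem2}, w.h.p.\ $\bm X_\A$ and all columns of $\bm X$ have norm at most $C\sqrt n$. Each coordinate of the two vectors above is then $\bm u^\top(\bm e-\bm r)$, where $\bm u$ depends only on $\bm X$ and $\|\bm u\|\le C/\sqrt n$. Given $\bm X$, the $e_i$ are independent, centered and bounded. By Hoeffding's inequality, w.h.p.\ all these coordinates are at most $C\sqrt{\log(nd)/n}$ in absolute value. For large $C_0$ we conclude that, w.h.p.,
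\begin{equation}\label{oracle}
\|\nabla L(\bb^o)\|_\infty\le\frac\lambda2,\qquad\min_{j\in\A}|\beta^o_j|\ge2\gamma\lambda,\qquad\max_i|\x_i^\top(\bb^o-\bb^*)|\le1 .
\end{equation}

\textbf{Step 2: selection.} We follow the contraction argument of \cite{Zhang}, on the events in \eqref{oracle} and Lemma \ref{lem2}(b). Let $E_\nu$ be the symmetric difference of $B_\nu$ and $\A$, so that $|E_0|=s$. Suppose that $|E_{\nu-1}|\le s$, and write $B=B_{\nu-1}$ and $E=E_{\nu-1}$. Then $|\A\cup B|\le2s$.

First, the minimizer $\bb^{(\nu)}$ exists. Consider a ray from $\bb^o$ with a unit direction. If the direction is not supported on $B$, the objective tends to infinity along it because $L\ge0$. If it is supported on $B$, the slope is eventually at least $c_2-\lambda\sqrt{2s}/2>0$. So the convex objective has no direction of recession.

Put $\De=\bb^{(\nu)}-\bb^o$. The optimality condition is $\nabla L(\bb^{(\nu)})=-\lambda\bm z$, where $z_j=0$ on $B$ and $z_j\in\partial|\beta_j^{(\nu)}|$ off $B$. Thus
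\[
D(\bb^o,\De)=\sum_j-\{\lambda z_j+\nabla_jL(\bb^o)\}\Delta_j .
\]
The $j$-th term is zero on $\A\cap B$, at most $\lambda|\Delta_j|$ on $E$, and at most $-\lambda|\Delta_j|/2$ outside $\A\cup B$. Therefore
\[
0\le D(\bb^o,\De)\le\lambda\|\De_E\|_1-\frac\lambda2\|\De_{(\A\cup B)^c}\|_1 .
\]
It follows that $\|\De\|_1\le3\sqrt{2s}\|\De\|\le5\sqrt s\|\De\|$. Lemma \ref{lem2}(b) gives $c_2\min(\|\De\|,1)\le\lambda\sqrt{|E|}$. Since $s\lambda^2\to0$, this means $\|\De\|\le\lambda\sqrt{|E|}/c_2$.

By \eqref{oracle}, every $j\in E_\nu$ has $|\Delta_j|\ge\gamma\lambda$. Hence $|E_\nu|\le|E_{\nu-1}|/(\gamma c_2)^2\le|E_{\nu-1}|/4$, provided $C_0\ge2/c_2$. After $\lceil\log n\rceil$ stages the set $E_\nu$ is empty. So $\hat\A=\A$ w.h.p.

\textbf{Step 3: the refit.} On the event $\hat\A=\A$, the output equals the refit on the fixed set $\A$, which we now analyze. This step uses no lower bound on the coefficients. Let $\bm\xi=(\bb_\A,\tau)$, and let $U(\bm\xi)$ be the gradient of $n^{-1}\sum_i\ell(S_i;\x_{i\A}^\top\bb_\A,\tau)$. Let $\bm F=-\E\nabla U(\bm\xi^*)$, which is the covariance matrix of $(\psi\x_\A,\chi)$.

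By Lemma \ref{lem1}(d), compactness of $[-M,M]$ and Lemma \ref{lem2}(a),
\[
\E(\psi\,\bm v^\top\x_\A+b\chi)^2\ge c\,\E\big[\mathbf 1\{|t^*|\le M\}\{(\bm v^\top\x_\A)^2+b^2\}\big]\ge c(\|\bm v\|^2+b^2).
\]
With Lemma \ref{lem1}(a), this gives $c\bm I\preceq\bm F\preceq C\bm I$. We need three more facts.
\begin{itemize}
\item Both $\|U(\bm\xi^*)\|$ and $\|\bm\xi^o-\bm\xi^*\|$ are $O_P(\sqrt{s/n})$. The first follows from a second-moment bound. The second follows from Step 1 and \eqref{taurate}, since $\rho(\bb^o)\le C\|\De^o\|$ w.h.p.
\item $\|\nabla U(\bm\xi^*)+\bm F\|=O_P(\sqrt{s/n})$. Indeed, the quadratic form at a fixed unit vector is an average of centered sub-exponential variables. Apply Bernstein's inequality on a $1/4$-net with at most $9^{s+1}$ points.
\item W.h.p.\ $\nabla U$ is $C$-Lipschitz in operator norm. By Lemma \ref{lem1}(a), the third derivative of the average log-likelihood in unit directions $(\bm v_k,b_k)$, $k=1,2,3$, is at most $Cn^{-1}\sum_i\prod_k(|\bm v_k^\top\x_{i\A}|+|b_k|)$. This is bounded by H\"older's inequality and Lemma \ref{lem2}(c).
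\end{itemize}
The Newton step $\hat{\bm\xi}=\bm\xi^o-\nabla U(\bm\xi^o)^{-1}U(\bm\xi^o)$ therefore satisfies, in Euclidean norm,
\[
\hat{\bm\xi}-\bm\xi^*=-\nabla U(\bm\xi^o)^{-1}\big\{U(\bm\xi^*)+O_P(\|\bm\xi^o-\bm\xi^*\|^2)\big\}=\bm F^{-1}U(\bm\xi^*)+O_P(s/n).
\]
The remainder is $o_P(n^{-1/2})$.

The upper left block of $\bm F^{-1}$ is $(\Ie)^{-1}$. So $(\bm v^\top,0)\bm F^{-1}U(\bm\xi^*)$ is an average of i.i.d.\ centered variables with bounded sub-Gaussian norm and variance $\bm v^\top(\Ie)^{-1}\bm v\ge c$. Lyapunov's theorem gives (2). A union bound over the coordinate vectors gives $\|\hat\bb_\A-\bb^*_\A\|_\infty\le C\sqrt{\log(nd)/n}\le\lambda$ w.h.p. Hence no coordinate of $\hat\bb_\A$ vanishes, which gives (1).

\section{Proof of Theorem 2}\label{appB}
(1) By \eqref{eff} and Lemma \ref{lem1}(c),
\[
\bm v^\top\Ie\bm v=\min_b\E(\psi\,\bm v^\top\x_\A-b\chi)^2=\kappa\,\bm v^\top I_\A\bm v+\min_b\E(\psi^\perp\bm v^\top\x_\A-b\chi)^2 .
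\]
This proves $\Ie\succeq\kappa I_\A$. Taking $b=0$ and using $\iota\le\bar\kappa w$ proves $\Ie\preceq\bar\kappa I_\A$. Matrix inversion reverses these inequalities, which bounds $\mathrm{ARE}(\bm v)$. Similarly, $J=\kappa J_1+\E(\psi^\perp)^2\le\bar\kappa J_1$.

Let $m\ge3$. By Lemma \ref{lem1}(d) and Lemma \ref{lem2}(a), the last minimum is at least
\[
c\,\E\big[\mathbf 1\{|t^*|\le M\}(\bm v^\top\x_\A)^2\big]\ge c\|\bm v\|^2\ge c\,\bm v^\top I_\A\bm v .
\]
The same lemmas give $\E(\psi^\perp)^2\ge c$. This proves the strict bounds.

(2) Let $\bm\Sigma$ be the covariance of $\x_\A$, and let $\bm a=\bm\Sigma\bb^*_\A/\Var(t^*)$. Then $\x_\A-\bm at^*$ is centered and independent of $(t^*,S)$. Substituting this into \eqref{eff} gives
\[
\Ie=J\bm\Sigma+u\,\bm a\bm a^\top,\qquad I_\A=J_1\bm\Sigma+u_1\bm a\bm a^\top
\]
for some scalars $u,u_1$. If $\bm v^\top\bb^*_\A=0$, then $\bm a^\top\bm\Sigma^{-1}\bm v=0$. Hence $(\Ie)^{-1}\bm v=\bm\Sigma^{-1}\bm v/J$ and $I_\A^{-1}\bm v=\bm\Sigma^{-1}\bm v/J_1$, as required.

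(3) The information about $p$ is $-\E_t\partial_p^2\log f$, and $dp/dt=pq$. So \eqref{pmf} gives
\[
\iota(t)=(\alpha_0pq)^2\sum_{j\ge0}\Big[\frac{\Pr_t(S>j)}{(\alpha_0p+j)^2}+\frac{\Pr_t(m-S>j)}{(\alpha_0q+j)^2}\Big].
\]
As $m\to\infty$, both probabilities increase to $1$, because the latent beta variable lies in $(0,1)$. The trapezoid rule for a strictly convex function gives $\sum_{j\ge0}(a+j)^{-2}>a^{-1}+a^{-2}/2$ for $a>0$. Hence $\iota(t)$ increases to a bounded limit that exceeds
\[
\alpha_0pq+\frac{p^2+q^2}2=(\alpha_0-1)w(t)+\frac12 .
\]
Take expectations by monotone convergence, divide by $J_1$, and use $J_1\le1/4$.

\section{Proof of Theorem 3}\label{appC}
\subsection{Basic Facts}
Write $z_k=\sqrt{2\log k}$ and $u_j=t^*-x_j\beta_j^*$. By (A3), $x_j$ is independent of $u_j$ and of the other coordinates jointly. Since $\iota$ is Lipschitz, replacing $t^*$ by $u_j$ gives, for all $j$ and $l$,
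\begin{equation}\label{mom}
\E[x_jx_l\,\iota(t^*)]=J\,\mathbf 1\{j=l\}+O(|\beta_j^*|).
\end{equation}
If $Y$ is centered with bounded sub-Gaussian norm, a Taylor expansion gives
\begin{equation}\label{cgf}
\log\E e^{\theta Y}=\tfrac12\theta^2\Var Y+O(|\theta|^3),\qquad|\theta|\le1 .
\end{equation}
We will also use the following special case of \cite[Proposition 2.1]{CCK}.

\begin{lem}\label{lem3}
Let $\bm V_1,\dots,\bm V_n$ be i.i.d.\ centered vectors in $\mathbb R^k$, with $k\ge3$ and $n\ge4$. Suppose that every coordinate has variance at least $c$ and sub-exponential norm at most $C$. Let $\bm G$ be a centered Gaussian vector with the covariance of $\bm V_1$. Then the probabilities that $n^{-1/2}\sum_i\bm V_i$ and $\bm G$ assign to any hyperrectangle differ by at most $C'\{\log^7(kn)/n\}^{1/6}$, where $C'$ depends only on $c$ and $C$.
\end{lem}

\subsection{Achievability}
\textbf{Step 1: the pilot.} In this step $L$, $D$ and $\rho$ refer to the first $n_1$ observations. Let $\lambda_1=4\sqrt{\log d/n_1}$. By Lemma \ref{lem2}(b), w.h.p.\ every column has squared norm at most $2n_1$. Given such a design, Hoeffding's inequality shows that $\|\nabla L(\bb^*)\|_\infty\le\lambda_1/2$ with probability at least $1-2d^{-3}$. For $\De=\bb'-\bb^*$, the optimality condition then gives
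\[
0\le D(\bb^*,\De)\le\tfrac32\lambda_1\|\De_\A\|_1-\tfrac12\lambda_1\|\De_{\A^c}\|_1 .
\]
So $\|\De\|_1\le4\sqrt s\|\De\|$. Lemma \ref{lem2}(b) yields $\|\De\|\le C\lambda_1\sqrt s$ and $D(\bb^*,\De)\le Cs\lambda_1^2\to0$. Since $0\le\sigma'\le1/4$, we have $\rho(\bb')^2\le D(\bb^*,\De)/4$.

Now use \eqref{taurate} if $m\ge2$, and $\tau'=\tau^*=0$ if $m=1$. There is a deterministic sequence $\eta_n\to0$ such that, w.h.p.,
\[
\|\bb'-\bb^*\|+|\tau'-\tau^*|\le\eta_n .
\]
We condition on a pilot with this property. All bounds below are uniform over such pilots.

As $\psi^2$ is bounded and Lipschitz, $\hat J/J\to1$ in probability. Put $Y_j=T_j/\sqrt{n_2J}$. W.h.p.\ the threshold that the algorithm applies to $|Y_j|$ lies strictly between $(1+\delta/2)z_d$ and $(1+2\delta)z_d$.

\textbf{Step 2: means and variances.} Let $u_j'=\x^\top\bb'-x_j\beta_j'$, and let $W_j=x_j\psi(S;u_j',\tau')$ be a generic summand of $T_j$. The pair $(u_j,u_j')$ is independent of $x_j$, and $\E(u_j-u_j')^2\le\eta_n^2$. Since $\E x_j=0$,
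\[
\E W_j=\E\big[x_j\{h(u_j+x_j\beta_j^*,u_j',\tau')-h(u_j,u_j',\tau')\}\big]=\beta_j^*\Gamma_j,
\]
where
\[
\Gamma_j=\E\Big[x_j^2\int_0^1g(u_j+vx_j\beta_j^*,u_j',\tau')\,dv\Big].
\]
In particular, $\E W_j=0$ exactly when $j\notin\A$.

By Lemma \ref{lem1}(b), the integrand differs from $\iota(t^*)$ by at most $C(|x_j\beta_j^*|+|u_j-u_j'|+\eta_n)$. By Lemma \ref{lem1}(a), the same bound holds for the difference between $\psi(S;u_j',\tau')^2$ and $\psi(S;t^*,\tau^*)^2$. With \eqref{mom} we obtain
\begin{equation}\label{meanvar}
\Gamma_j=J+O(\eta_n+|\beta_j^*|),\qquad\E W_j^2=J+O(\eta_n+|\beta_j^*|).
\end{equation}

We also have $\Gamma_j\ge c$ for every $j$. To see this, let $\Omega=\{|u_j|+R|x_j|+|u_j'|\le M'\}$. For a large constant $M'$, the Cauchy--Schwarz and Markov inequalities give $\E[x_j^2\mathbf 1_\Omega]\ge1/2$. By Lemma \ref{lem1}(b), the integrand is nonnegative everywhere and at least $c\,w(M')^2$ on $\Omega$.

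\textbf{Step 3: the error probabilities.} Let $\zeta_n=(\log d/n)^{1/4}\to0$. Suppose that $|\beta_j^*|\le\zeta_n$ and $0\le z\le2z_d$. Apply Chernoff's bound with $\theta=z/\sqrt{n_2J}$, and use \eqref{cgf} and \eqref{meanvar}. Uniformly in $j$ and $z$,
\begin{equation}\label{tail}
\Pr(|Y_j-\E Y_j|\ge z)\le2\exp\Big\{-\frac{z^2}2(1-o(1))+\frac{Cz^3}{\sqrt n}\Big\}\le d^{o(1)}e^{-z^2/2}.
\end{equation}

\emph{Zero coefficients.} By \eqref{tail}, the probability that some $j\notin\A$ has $|Y_j|\ge(1+\delta/2)z_d$ is at most $d^{1-(1+\delta/2)^2+o(1)}\to0$.

\emph{Small non-zero coefficients.} Suppose that $j$ has rank $k$, with $|\beta_j^*|=\beta_{(k)}\le\zeta_n$. The hypothesis $n\ge(1+\varepsilon)n^*$ gives $nJ\beta_{(k)}^2\ge(1+\varepsilon)(z_d+z_k)^2$. For $\delta=\varepsilon/10$ we have $(1-\delta)(1+\varepsilon)>(1+3\delta)^2$. By \eqref{meanvar}, for large $n$,
\[
|\E Y_j|=(1+o(1))\sqrt{n_2J}\,\beta_{(k)}\ge(1+3\delta)(z_d+z_k).
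\]
So $|Y_j|\le(1+2\delta)z_d$ forces $|Y_j-\E Y_j|\ge\delta z_d+z_k$. By \eqref{tail}, the total probability of these events is at most
\[
d^{-\delta^2+o(1)}\sum_{k\le s}k^{-1}\to0 .
\]

\emph{Large coefficients.} If $|\beta_j^*|>\zeta_n$, then $|\E Y_j|\ge c\sqrt n\,\zeta_n$, and $\sqrt n\,\zeta_n/z_d\to\infty$. The $W_j$ have bounded sub-Gaussian norms, so $\max_j|Y_j-\E Y_j|=O_P(z_d)$. All these variables are selected w.h.p.

Thus $\Pr(\hat\A=\A)\to1$. The claim about the refit follows from Step 3 of the proof of Theorem \ref{th1}.

\subsection{Impossibility}
We compare the truth with its single-swap neighbors, as Fletcher et al.\ \cite{FRG} did for maximum likelihood in the linear model. A counting inequality turns this comparison into a bound for all selectors.

\textbf{Step 1: a counting inequality.} Let $\mathcal D$ denote the data, and let $f_{\bb}(\mathcal D)=\prod_if(S_i;\x_i^\top\bb,\tau^*)$. This is a density with respect to the product of the law of $\bm X$ and counting measure. For $j\in\supp\bb$ and $l\notin\supp\bb$, let $\bb^{jl}$ be $\bb$ with coordinates $j$ and $l$ exchanged. Let $N(\bb,\mathcal D)$ be the number of such pairs with $f_{\bb^{jl}}(\mathcal D)\ge f_{\bb}(\mathcal D)$.

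By conditioning on its randomization, we may assume that $\tilde\A$ is deterministic. Fix $\mathcal D$. On triples $(\bb,j,l)$ with $\supp\bb=\tilde\A(\mathcal D)$, the map $(\bb,j,l)\mapsto\bb^{jl}$ is injective, because $j$ and $l$ can be read off by comparing $\supp\bb^{jl}$ with $\tilde\A(\mathcal D)$. Hence
\[
\sum_{\bb\in\mathcal O}\mathbf 1\{\supp\bb=\tilde\A(\mathcal D)\}\,N(\bb,\mathcal D)\,f_{\bb}(\mathcal D)\le\sum_{\bb\in\mathcal O}f_{\bb}(\mathcal D).
\]
Integrate over $\mathcal D$. By (A3), the law of $N(\bb,\mathcal D)$ under $\Pr_{\bb}$ is the same for all $\bb\in\mathcal O$. So, for every $N_0>0$,
\[
\frac1{|\mathcal O|}\sum_{\bb\in\mathcal O}{\Pr}_{\bb}(\tilde\A=\supp\bb)\le\frac1{N_0}+{\Pr}_{\bb^*}\{N(\bb^*,\mathcal D)<N_0\}.
\]
It remains to show that $N(\bb^*,\mathcal D)\to\infty$ in probability.

\textbf{Step 2: the likelihood of a swap.} Let $k$ attain the maximum in \eqref{nstar}, and let $B\subseteq\A$ index the $k$ smallest magnitudes. For $j\in B$, put $\varsigma_j=\operatorname{sign}\beta_j^*$ and $\mu_j=\sqrt{nJ}\,|\beta_j^*|$. The hypothesis $n\le(1-\varepsilon)n^*$ gives
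\begin{equation}\label{mu}
\mu_j\le(1-\varepsilon/2)(z_d+z_k),\qquad j\in B .
\end{equation}
In particular, $\max_{j\in B}|\beta_j^*|\to0$. Let $\psi_i=\psi(S_i;t_i^*,\tau^*)$ and, for every index $l$, let $Z_l=(nJ)^{-1/2}\sum_ix_{il}\psi_i$.

Swapping $j\in B$ with $l\notin\A$ changes $t_i^*$ by $v_i=\beta_j^*(x_{il}-x_{ij})$. By Lemma \ref{lem1}(a), the $i$-th log-likelihood changes by
\[
v_i\psi_i+\tfrac12v_i^2\,\partial_t\psi(S_i;t_i^*,\tau^*)+O\big(v_i^2\min(1,|v_i|)\big).
\]
After division by $(\beta_j^*)^2$, the second term and the bound on the third have bounded sub-exponential norms. Their means are $-J+O(|\beta_j^*|)$ and $O(|\beta_j^*|)$, by $\E_t\partial_t\psi=-\iota(t)$ and \eqref{mom}. Apply Bernstein's inequality with a union bound over at most $d^2$ pairs, and recall that $\log d=o(n)$. Uniformly in $j\in B$ and $l\notin\A$,
\begin{equation}\label{swap}
\log\frac{f_{(\bb^*)^{jl}}(\mathcal D)}{f_{\bb^*}(\mathcal D)}=\mu_j\big\{\varsigma_jZ_l-\varsigma_jZ_j-\mu_j(1+o_P(1))\big\}.
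\end{equation}

\textbf{Step 3: one true variable has a low score.} We claim that
\begin{equation}\label{low}
\max_{j\in B}(-\varsigma_jZ_j)\ge z_k-o_P(z_d).
\end{equation}
For $k\le2$ this holds because $Z_j=O_P(1)$. Let $k\ge3$. By \eqref{mom}, the covariance matrix of $(-\varsigma_jZ_j)_{j\in B}$ differs from the identity by $o(1)$, uniformly over its entries. Since $k\le s\le n$ for large $n$, Lemma \ref{lem3} lets us replace this vector by a Gaussian vector $\bm G$ with the same covariance.

For $j\ne j'$ we have $\E(G_j-G_{j'})^2\ge2-o(1)$. The expected maximum of $k$ independent standard normal variables is at least $z_k-C$. The Sudakov--Fernique inequality therefore gives $\E\max_jG_j\ge(1-o(1))z_k-C$. By Gaussian concentration, $\max_jG_j$ is within $O_P(1)$ of its mean. As $z_k\le z_d$ and $z_d\to\infty$, this proves \eqref{low}.

\textbf{Step 4: many null variables have high scores.} Put $\delta'=\varepsilon/4$. We claim that, for each sign $\varsigma\in\{-1,1\}$,
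\begin{equation}\label{high}
\#\{l\notin\A:\varsigma Z_l>(1-\delta')z_d\}\to\infty\quad\text{in probability}.
\end{equation}
Condition on $\bm X_\A$ and the votes. The variables $Z_l=\sum_ia_ix_{il}$, $l\notin\A$, are then i.i.d., with weights $a_i=\psi_i/\sqrt{nJ}$. These satisfy $\max_i|a_i|\le C/\sqrt n$, and w.h.p.\ $|\sum_ia_i^2-1|\le n^{-1/4}$.

Take any sequence of weights with these two properties. By \eqref{cgf} and $z_d=o(\sqrt n)$,
\[
z_d^{-2}\log\E\exp(\theta z_d\,\varsigma Z_l)\to\theta^2/2\qquad\text{for every }\theta\in\mathbb R .
\]
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\varsigma Z_l/z_d$ satisfies a large deviation principle with speed $z_d^2$ and rate function $u^2/2$. Hence
\[
\Pr\{\varsigma Z_l>(1-\delta')z_d\}\ge d^{-(1-\delta')^2-o(1)}.
\]
The sequence of weights was arbitrary, so the bound is uniform over them. The count in \eqref{high} is conditionally binomial with at least $d/2$ trials. Its mean tends to infinity, which proves the claim.

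\textbf{Step 5: conclusion.} Let $j$ attain the maximum in \eqref{low}. Since \eqref{high} holds for both signs, it holds for $\varsigma=\varsigma_j$. For every $l$ counted there, \eqref{mu} shows that the expression in braces in \eqref{swap} is at least
\[
(1-\varepsilon/4)z_d+z_k-(1-\varepsilon/2)(z_d+z_k)-o_P(z_d)\ge\{\varepsilon/4-o_P(1)\}z_d .
\]
So w.h.p.\ all these swaps increase the likelihood, and $N(\bb^*,\mathcal D)\to\infty$ in probability. This completes the proof.

\end{document}
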